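# A Short Proof of Exact and Stable Recovery for Sequences with Sparse Increments

Claude

*Autonomous unpublished manuscript*

## Abstract

Ba, Babadi, Purdon and Brown showed that a sequence of vectors with $S_k$-sparse increments is recovered exactly from nested linear measurements by differential $\ell_1$-minimization, provided $\delta_{S_k}+\delta_{2S_k}+\delta_{3S_k}<1$ for each $k$. We give a short, self-contained proof for sequences of any length. Its core is one chain of inequalities in which the restricted isometry property (RIP) is applied once, to one vector. It needs no dual certificate, no partition into blocks and no convex decomposition into sparse vectors. It also works under the weaker condition $\delta_{2S_k}<1/\sqrt2$, the sharp threshold of Cai and Zhang. The same computation proves the error bound of Ba et al. for noisy measurements, with smaller constants.

## 1 Introduction

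A basic result of compressive sensing (CS) is that $\ell_1$-minimization can reconstruct a sparse vector from few linear measurements, exactly when the data are clean [1, 2] and stably when they are noisy [3]. Dynamic CS asks for similar guarantees when the unknown is a sequence of related vectors; see [4] for a survey. Ba et al. [5] treated sequences whose successive differences are sparse. Their main theorem states that minimizing a weighted sum of the $\ell_1$-norms of these differences recovers the whole sequence. They also sketched a proof of a stability bound, and stability was later studied for more general state-space models in [6].

The difficulty in such results is that the RIP concerns sparse vectors, while the reconstruction error need not be sparse. The proof in [5] handles this by quoting the existence of dual certificates, which are constructed in [1] as infinite series. The literature on a single vector offers two shorter routes. One sorts the error and cuts it into sparse blocks, as in [7, Theorem 6.9] and [8, Theorem 15.7]. The other writes the tail of the error as a convex combination of sparse vectors, as in Xu and Xu [9] and Cai and Zhang [10].

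Here we leave the tail in one piece. If $h$ lies in the kernel of $A$ and $h_T$ consists of its $S$ largest entries, we pair $h$ with $v=(I-A'A)h_T$ and look at the $S$ largest entries *of $v$* outside $T$. The RIP is then needed on only one set of $2S$ coordinates. The resulting statement about a single matrix is due to Cai and Zhang [10], and the closest earlier argument is that of [9]. Our contribution is the proof, which to our knowledge has not appeared before.

Section 2 fixes notation and recalls the theorem of [5]. Section 3 contains the proofs. Section 4 compares the argument with earlier ones and credits its ingredients, and Section 5 concludes.

## 2 Problem Formulation and Notation

For $h\in\mathbb R^p$ and $T\subseteq\{1,\dots,p\}$, the vector $h_T$ agrees with $h$ on $T$ and vanishes on $T^c$. "Largest entries" always refers to absolute values, with ties broken arbitrarily. A vector is $S$-sparse if it has at most $S$ nonzero entries. We write $A'$ for the transpose of $A$.

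The restricted isometry constant $\delta_S=\delta_S(A)$ is the least $\delta\ge0$ such that

$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2\qquad\text{for all $S$-sparse }u. \tag{1}$$

It is nondecreasing in $S$. By (1), each principal submatrix of the symmetric matrix $I-A'A$ of order at most $2S$ has its eigenvalues in $[-\delta_{2S},\delta_{2S}]$. In other words,

$$\big\|\big((I-A'A)u\big)_W\big\|_2\le\delta_{2S}\|u\|_2\qquad\text{if }\operatorname{supp}(u)\subseteq W\text{ and }|W|\le2S. \tag{2}$$

The unknown is a sequence $(\bar x_k)_{k=1}^K$ in $\mathbb R^p$. We set $\bar x_0=0$ and assume that each increment $\bar w_k=\bar x_k-\bar x_{k-1}$ is $S_k$-sparse, where $1\le S_k\le p/2$. The data are $y_k=A_k\bar x_k+e_k$, with $A_k\in\mathbb R^{n_k\times p}$. With $x_0=0$, the two programs of [5] are

$$\min_{x_1,\dots,x_K}\ \sum_{k=1}^K\frac{\|x_k-x_{k-1}\|_1}{\sqrt{S_k}}\qquad\text{s.t.}\qquad A_kx_k=y_k,\quad k=1,\dots,K, \tag{P1}$$

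$$\min_{x_1,\dots,x_K}\ \sum_{k=1}^K\frac{\|x_k-x_{k-1}\|_1}{\sqrt{S_k}}\qquad\text{s.t.}\qquad \|y_k-A_kx_k\|_2\le\epsilon_k,\quad k=1,\dots,K. \tag{P2}$$

Write $A_2\subset A_1$ if the rows of $A_2$ are distinct rows of $A_1$. The main theorem of Ba et al. [5, Theorem 2] says that, for noiseless data with $S_k<p/2$ and $n_k<p$, the sequence $(\bar x_k)$ is the unique minimizer of (P1) whenever

$$A_1\supset A_2=\dots=A_K\qquad\text{and}\qquad\delta_{S_k}(A_k)+\delta_{2S_k}(A_k)+\delta_{3S_k}(A_k)<1\ \text{ for all }k. \tag{3}$$

## 3 Theoretical Results

We begin with a lemma on the kernel of a single matrix. Exact recovery follows from it by the triangle inequality. We then repeat the computation for noisy data.

**Lemma 1** (Null Space Property).

*Let $1\le S\le p/2$ and $\delta_{2S}(A)<1/\sqrt2$. If $Ah=0$ and $h\ne0$, then $\|h_T\|_1<\|h_{T^c}\|_1$ for every $T$ with $|T|\le S$.*

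*Proof.* Suppose that $\|h_{T^c}\|_1\le\|h_T\|_1$. We may take $T$ to index the $S$ largest entries of $h$, and scale $h$ so that $\|h_T\|_2^2=S$. Then $\|h_T\|_1\le S$, and so

$$|h_j|\le1\ \text{ for }j\notin T,\qquad\sum_{j\notin T}|h_j|\le S. \tag{4}$$

Put $v=(I-A'A)h_T$. Let $U$ index the $S$ largest entries of $v$ outside $T$, and let $t=\min_{j\in U}|v_j|$. Since $|v_j|-t$ is nonnegative on $U$ and nonpositive on the rest of $T^c$, (4) gives

$$\sum_{j\notin T}|v_j||h_j|\ \le\ tS+\sum_{j\notin T}(|v_j|-t)|h_j|\ \le\ tS+\sum_{j\in U}(|v_j|-t)\ =\ \sum_{j\in U}|v_j|. \tag{5}$$

Now use, in order, $Ah=0$, (5), Cauchy–Schwarz and (2):

$$S=\langle v,h\rangle\ \le\ \sum_{j\in T}|v_j||h_j|+\sum_{j\in U}|v_j|\ \le\ \sqrt{2S}\,\|v_{T\cup U}\|_2\ \le\ \sqrt2\,\delta_{2S}\,S. \tag{6}$$

This contradicts $\delta_{2S}<1/\sqrt2$. $\qquad\square$

**Theorem 2** (Exact Recovery from Noiseless Data).

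*Let $y_k=A_k\bar x_k$. Suppose that $\ker A_1\subseteq\dots\subseteq\ker A_K$ and that $\delta_{2S_k}(A_k)<1/\sqrt2$ for all $k$. Then (P1) has $(\bar x_k)_{k=1}^K$ as its only minimizer.*

*Proof.* Let $(x_k)$ be feasible and put $z_k=x_k-\bar x_k$, so that $z_0=0$ and $z_k\in\ker A_k$. Since the kernels are nested, $h_k=z_k-z_{k-1}$ also lies in $\ker A_k$. With $T_k=\operatorname{supp}(\bar w_k)$, the triangle inequality gives

$$\|x_k-x_{k-1}\|_1=\|\bar w_k+h_k\|_1\ \ge\ \|\bar w_k\|_1-\|(h_k)_{T_k}\|_1+\|(h_k)_{T_k^c}\|_1. \tag{7}$$

The right side equals $\|\bar w_k\|_1$ if $h_k=0$, and by Lemma 1 it is strictly larger otherwise. Hence $(x_k)$ has a strictly larger objective than the feasible sequence $(\bar x_k)$ unless every $h_k$ vanishes, in which case the two sequences coincide. $\qquad\square$

We make three remarks. First, Theorem 2 contains the theorem of [5] in full. The first part of (3) gives $\ker A_1\subseteq\ker A_2=\dots=\ker A_K$. The second gives $\delta_{2S_k}(A_k)<1/2$, because $\delta_{2S_k}\le\delta_{3S_k}$.

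Second, $1/\sqrt2$ cannot be replaced by a larger absolute constant, even for $K=1$; see [11] and [10, Theorem 2.2]. The weights $1/\sqrt{S_k}$, on the other hand, can be replaced by any positive numbers without changing the proof.

Third, Ba et al. observe that (P1), written in terms of increments, has a block triangular measurement matrix with highly correlated columns. Nesting explains why this does no harm. It gives $A_k=M_kA_{k-1}$ for some matrices $M_k$. Subtracting $M_k$ times block row $k-1$ from block row $k$, for $k=K,\dots,2$, turns that matrix into $\operatorname{diag}(A_1,\dots,A_K)$ and leaves its kernel unchanged.

We turn next to noisy data, for which no nesting is assumed.

**Theorem 3** (Conditional Stability under Bounded Noise).

*Let $\|e_k\|_2\le\epsilon_k$ and $\gamma_k=\delta_{2S_k}(A_k)<1/\sqrt2$ for all $k$. Choose $\rho\in[0,1)$ with $\max_k\gamma_k\le\rho/\sqrt{1+\rho^2}$, and set*

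$$D_k=\frac{\sqrt{2(1+\gamma_k)}}{(1-\rho)(1-\sqrt2\,\gamma_k)}.$$

*If $(x_k^*)$ minimizes (P2) and $h_k=(x_k^*-x_{k-1}^*)-\bar w_k$, with $x_0^*=0$, then*

$$\sum_{k=1}^K\|h_k\|_2\ \le\ \sum_{k=1}^K2D_k\epsilon_k+\sum_{k=2}^KD_k\Big\|A_k\sum_{\ell<k}h_\ell\Big\|_2. \tag{8}$$

*Proof.* We combine a noisy form of (6) with the cone and tube constraints of [3, 5].

**One increment:** Fix $k$ and drop it from the notation. Let $T$ index the $S$ largest entries of $h$, and put

$$a=\|h_T\|_2,\qquad b=\|h_{T^c}\|_1/\sqrt S,\qquad\eta=\sqrt{1+\gamma}\,\|Ah\|_2.$$

We claim that

$$\|h\|_2^2\le a(a+b)\qquad\text{and}\qquad a\le\rho b+\frac{\eta}{1-\sqrt2\,\gamma}. \tag{9}$$

The first inequality holds because $|h_j|\le a/\sqrt S$ for $j\notin T$. For the second, assume $a>\rho b$, since otherwise there is nothing to prove, and let $m=\max(a,b)$. Define $v$ and $U$ as in Lemma 1. The vector $\sqrt S\,h/m$ satisfies (4), so the computation (5) gives

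$$\sum_{j\notin T}|v_j||h_j|\le\frac m{\sqrt S}\sum_{j\in U}|v_j|.$$

By Cauchy–Schwarz, (1) and (2),

$$a^2=\langle v,h\rangle+\langle Ah_T,Ah\rangle\ \le\ \sqrt{a^2+m^2}\,\|v_{T\cup U}\|_2+a\eta\ \le\ a\big(\gamma\sqrt{a^2+m^2}+\eta\big).$$

If $m=a$, then $(1-\sqrt2\,\gamma)a\le\eta$. If $m=b$, the triangle inequality in $\mathbb R^2$ gives

$$a-\eta\ \le\ \gamma\sqrt{a^2+b^2}\ \le\ \gamma(a-\rho b)+\gamma\sqrt{1+\rho^2}\,b\ \le\ \gamma(a-\rho b)+\rho b,$$

so $(1-\gamma)(a-\rho b)\le\eta$. In both cases (9) follows.

**Cone constraint:** The sequence $(\bar x_k)$ is feasible, so its objective is at least that of $(x_k^*)$. Dividing (7) by $\sqrt{S_k}$ and summing gives

$$\sum_k\frac{\|(h_k)_{T_k^c}\|_1}{\sqrt{S_k}}\le\sum_k\frac{\|(h_k)_{T_k}\|_1}{\sqrt{S_k}}.$$

This remains true when each $T_k$ is replaced by the indices of the $S_k$ largest entries of $h_k$. Hence $\sum_kb_k\le\sum_ka_k$. Using this with Cauchy–Schwarz and the two parts of (9), we obtain

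$$\sum_k\|h_k\|_2\ \le\ \Big(\sum_ka_k\Big)^{1/2}\Big(\sum_k(a_k+b_k)\Big)^{1/2}\ \le\ \sqrt2\sum_ka_k\ \le\ \sum_kD_k\|A_kh_k\|_2. \tag{10}$$

**Tube constraint:** Let $z_k=x_k^*-\bar x_k=\sum_{\ell\le k}h_\ell$. Both sequences are feasible, so $\|A_kz_k\|_2\le2\epsilon_k$. Therefore $\|A_kh_k\|_2\le2\epsilon_k+\|A_kz_{k-1}\|_2$, and (10) yields (8). $\qquad\square$

Theorem 3 of [5] assumes $\delta_{3S_k}+3\delta_{4S_k}<2$ and asserts (8) with $D_k$ replaced by

$$C_{S_k}=\frac{1+1/\sqrt3}{\sqrt{1-\delta_{4S_k}}-\sqrt{(1+\delta_{3S_k})/3}}.$$

That assumption forces $\gamma_k<1/2$, so we may take $\rho=1/\sqrt3$. Since $\gamma_k\le\delta_{3S_k}\le\delta_{4S_k}$,

$$\frac{D_k}{C_{S_k}}\ \le\ \frac3{\sqrt2}\cdot\frac{\sqrt{1-\gamma_k^2}-(1+\gamma_k)/\sqrt3}{1-\sqrt2\,\gamma_k}\ \le\ \frac{0.9-1.22\,\gamma_k}{1-1.42\,\gamma_k}\ <\ 1.$$

Thus their bound follows, explicit constants included.

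## 4 Comparison with Earlier Proofs

The reduction (7) to the null space property is standard [7, Chapter 4]. Once the kernels are seen to be nested, any proof of that property under (3) gives the theorem of [5]. We therefore compare Lemma 1 with the shortest proofs we know for a single vector, as well as with [5].

Table 1: What each route needs when written out in full.

| Route | Auxiliary construction | Where the RIP is applied | Condition reached |
|---|---|---|---|
| Dual certificate [1, 5] | infinite series of corrections | each term | covers (3) |
| Sorted blocks [7, 8] | partition into $\lceil p/S\rceil$ blocks | $h_T$, then $h_T$ against each other block | $\delta_S+2\delta_{2S}<1$ |
| Xu and Xu [9] | convex decomposition, by induction | $h_T$, then $h_T$ against each summand | covers $\delta_S+\delta_{2S}<1$ |
| Cai and Zhang [10] | convex decomposition and a tuned quadratic identity | two vectors per summand | $\delta_{2S}<1/\sqrt2$ |
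| Lemma 1 | one vector $v$ and one set $U$ | once, on $T\cup U$ | $\delta_{2S}<1/\sqrt2$ |

### 4.1 Sorted blocks

The textbook theorem is stated for $\delta_{2S}<1/3$, which (3) does not imply, but its proof reaches the condition in Table 1 and so suffices. That proof bounds $\|Ah_T\|_2$ from below and expands $Ah_T$ over the remaining blocks. It then estimates each cross term by a near-orthogonality lemma, compares the $\ell_2$-norm of each block with the $\ell_1$-norm of its predecessor, and sums. In Lemma 1, the line (5) takes the place of the block comparison. The partition, the summation and the separate treatment of diagonal and cross terms all disappear, as does the loss in the constant.

### 4.2 Convex decomposition

The bounds (4) are also the starting point of [9, 10], and pairing $Ah=0$ with $Ah_T$ occurs in [7, 9]. Both [9] and [10] prove, by induction on the size of the support, that a tail obeying (4) is an average of bounded $S$-sparse vectors. Inequality (5) is the dual counterpart of that fact. It is a finite case of the classical bathtub principle [12, Theorem 1.14].

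The saving comes from noticing that only one linear functional of the tail has to be bounded, so the decomposition is never needed. The sharp constant comes from estimating $v$ on $T$ and $U$ together. This use of (2) on a union of index sets is borrowed from the analysis of iterative hard thresholding [13].

For noisy data, head–tail inequalities like the second part of (9) are already known up to the threshold $1/\sqrt2$ [14, 15]. We derived the one we need directly from (5).

## 5 Discussion

The exact recovery theorem of Ba et al. rests on two facts. Nested kernels separate the problem into one problem per increment, and the chain (6) rules out a competitor in each. The proof uses nothing beyond Cauchy–Schwarz, the triangle inequality and the norm of a symmetric matrix. It treats all $K$ at once and weakens the RIP hypothesis to the best possible absolute bound on $\delta_{2S_k}$. Keeping the term $\langle Ah_T,Ah\rangle$ in the same chain gives a complete proof of the stability theorem.
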